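# Exact Selective Inference with Survey Weights and up to $n/\log n$ Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jasiak and Tuvaandorj (2023) prove that a truncated Gaussian interval has correct asymptotic conditional coverage after the survey-weighted Lasso when the number $p$ of covariates is fixed. We study a different interval, whose conditional coverage holds in finite samples for every selection outcome. The coverage is exact for integer data and is within $O(p/n^2)$ of the nominal level otherwise. Our main result is that, when the weights are unequal, this interval has length of order $n^{-1/2}$, with an explicit constant, for $p=o(n/\log n)$. It requires no sparsity, no sample splitting and no randomization of the selection. For discrete data the result covers every rule based on the weighted likelihood, including the cross-validated Lasso. In this class of rules, neither the constant nor the order $n/\log n$ can be improved.

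**Keywords:** Survey weights, Lasso, Logit, Selective inference, Exact conditional inference, Many covariates

## 1 Introduction

Regression models for survey data are commonly fitted by weighted likelihood. When there are many covariates, the specification is often chosen by a weighted Lasso. Selective inference (SI) seeks confidence intervals that keep their level conditional on this choice.

Lee et al. (2016) derive exact SI in the Gaussian linear model from a truncated Gaussian pivot. For other error laws the pivot is justified asymptotically. Tibshirani et al. (2018) treat fixed dimension, and the Lasso result of Tian and Taylor (2017) allows $p>n$ with a bounded number of nonzero coefficients. Taylor and Tibshirani (2018) and Duchemin and de Castro (2022) develop SI for generalized linear models (GLMs).

The closest work is Jasiak and Tuvaandorj (2023), hereafter JT. Their Proposition 3.2 gives asymptotic conditional coverage in a survey-weighted GLM for fixed $p$ and a fixed selection outcome. The revised version (Jasiak and Tuvaandorj, 2026) allows pseudo-true targets and lets $p$ grow. It relies on a Yurinskii coupling, under conditions on growth rates, stability and the selection probability.

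Truncated Gaussian intervals can be very long. Conditional on the selected model and signs, their expected length is infinite even in the Gaussian model (Kivaranovic and Leeb, 2021). The known remedies withhold data from the selection or add noise to it (Fithian et al., 2014; Tian and Taylor, 2018; Kivaranovic and Leeb, 2024; Perry et al., 2026).

This paper shows that unequal survey weights already provide such a remedy. Selection uses the outcomes through the weighted sum $\sum_i w_ix_iy_i$, whereas the sufficient statistic is the unweighted sum. Some information therefore survives selection. In fixed dimension this is suggested by Hausman's (1978) decomposition of an inefficient estimator into an efficient one plus independent noise. We prove that the information survives, and can be used with finite-sample coverage, for $p=o(n/\log n)$. The proof needs neither a Gaussian approximation of the $p$-dimensional score nor a bias correction.

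Several ingredients are borrowed:

- The interval applies the exponential-family construction of Fithian et al. (2014), which is related to exact logistic regression (Mehta and Patel, 1995). Conditioning only approximately on the nuisance statistic is in the spirit of Pierce and Peters (1999) and Barber and Janson (2022).
- Our two-copy calculation follows Diaconis and Freedman (1984).
- Hadar et al. (2019) show that $o(n)$ bits about one sample say little about its correlation with another. They also use common randomness to reduce to independent samples, an idea we adapt.

The contribution is the length bound, the conditional central limit theorem behind it, and their sharpness.

Section 2 describes the model. Section 3 gives the interval and the main theorem. Section 4 proves sharpness in the logit model and gives a closed-form alternative. Section 5 concludes, and the proofs are in the appendices.

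**Notations and terminology.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_{\psi_2}=\sup_{\|e\|=1}\sup_{k\ge1}k^{-1/2}(\mathrm E|x'e|^k)^{1/k}$. The subscript $-j$ deletes coordinate $j$, and $\lfloor\cdot\rfloor$ acts coordinatewise. The standard normal CDF is $\Phi$. We fix $\zeta\in(0,1)$ and put $q=\Phi^{-1}(1-\zeta/2)$. Positive constants $c,C$ do not depend on $n$ and may change between lines. "With probability approaching one" is abbreviated wpa 1.

## 2 Model

Let $\nu$ be a fixed nondegenerate probability measure with bounded support, and let $a(t)=\log\int e^{yt}\nu(dy)$. The covariates are $x_i=(1,x_{i1},\dots,x_{ip})'$, with $p\geq1$, and $X$ has rows $x_i'$. Given $X$, the outcomes are independent with $\nu$-densities

$$f(y\mid x_i,\theta_0)=\exp\{yx_i'\theta_0-a(x_i'\theta_0)\},\qquad i=1,\dots,n. \tag{2.1}$$

The weights $w_i$ are nonrandom. This is the model of JT, whose condition (3.3) also bounds the outcomes. The $x_i$ need not be identically distributed, so exogenous stratification is included. The dimension, the parameter, the weights and the covariate laws may all depend on $n$.

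To accommodate cross-validation, fix a partition of the sample into folds $I_1,\dots,I_V$, where $V\ge1$ does not depend on $n$. Define

$$T=\sum_{i=1}^nx_iy_i,\qquad T_w=\Big(\sum_{i\in I_l}w_ix_iy_i\Big)_{l\le V}.$$

The weighted log-likelihood of each fold is a function of $(\theta,X,T_w)$. A *selection rule* is a measurable function $\hat{\mathsf s}$ of $(X,T_w)$ that takes countably many values for each $X$.

**Example 1** (Survey-weighted Lasso). Take $V=1$ and let $\hat\theta$ minimize

$$\sum_{i=1}^nw_ia(x_i'\theta)-\theta'T_w+n\lambda\sum_{k=1}^p|\theta_k|. \tag{2.2}$$

Then $\hat{\mathsf s}=(\operatorname{sign}\hat\theta_k)_{1\le k\le p}$ records the selected model and its signs. This is the conditioning event in JT.

**Example 2** (Data-driven tuning). The output of the Lasso with $\lambda$ chosen by $V$-fold cross-validation of the weighted deviance is a selection rule. So are the outputs of stepwise and best-subset searches based on weighted likelihood ratios or information criteria.

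The target is a coefficient $\theta_{0j}$, where $j\ge1$ may depend on $n$. It equals the coefficient in the selected model when that model contains the true support, but we do not assume that it does. Write $d_i=x_{ij}$ and $z_i=x_{i,-j}$.

## 3 Post-selection inference

Coverage will require only (2.1). For the length of the interval we use the following assumptions, in which $K$ is a constant.

**Assumption 1** (Design).

(a) The $x_i$ are independent. Moreover, $\|x_i\|_\infty\le K$, $\|\theta_0\|_\infty\le K$, $\mathrm E(x_i'\theta_0)^2\le K$ and $1/K\le w_i\le K$.

(b) $\mathrm E[\operatorname{Var}(d_i\mid z_i)]\ge1/K$ for every $i$.

(c) $\sum_{i\in I_l}(w_i-\bar w_l)^2\ge n/K$ for every $l$, where $\bar w_l$ is the mean weight in fold $l$.

**Assumption 2** (Selection). At least one of the following holds.

(a) *Any rule, discrete data.* The measure $\nu$ is supported on the integers and charges $0$ and $1$. The regressor $d_i$ takes values in $\{0,1\}$. For some $h,h'\ge n^{-K}$, the entries of $z_i$ lie in $h'\mathbb Z$, the weights lie in $h\mathbb Z$, and

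$$\sum_{i\in I_l}\{1-\cos(sw_i)\}\ge \frac nK\min(s^2,1)\quad\text{for all } |s|\le\pi/h \text{ and all } l. \tag{3.1}$$

(b) *Any rule, rounded input.* The rule is a function of $(X,\lfloor T_w/h_n\rfloor)$ for some sequence $h_n\to\infty$.

(c) *The Lasso, arbitrary weights.* The rule is that of Example 1, with $0<\lambda\le K\sqrt{\log n/n}$, $\|x_i\|_{\psi_2}\le K$ and $\lambda_{\min}(\mathrm E[X'X/n])\ge1/K$. In addition, either

- every non-constant regressor has a conditional density bounded by $K$ given the others; or
- $p=o(\sqrt n)$ and Assumption 1(b) holds for every non-constant regressor.

Assumption 1(a) permits dense coefficients and an unbounded index. Parts (b) and (c) are not imposed by JT. Part (b) says that the other regressors do not determine the regressor of interest. Part (c) says that the weights vary.

Condition (3.1) holds if the weights take values in a fixed finite set of rationals, each occurring at least $cn$ times in every fold. To see this, take $h$ to be their greatest common divisor. In Assumption 2(b), $h_n$ may grow arbitrarily slowly, so the rounding can be negligible compared with sampling errors of order $\sqrt n$.

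Some such restrictions are unavoidable for arbitrary rules. If the weights are equal, $T_w$ determines the sufficient statistic $T$. The same is true for integer data with weights $1$ and $\sqrt2$. In either case, conditioning on $T_w$ leaves no information about $\theta_0$.

### 3.1 The interval and its coverage

Let $\mathcal G=\sigma(X,\lfloor n^2T_{-j}\rfloor,\hat{\mathsf s})$. Let $\mathcal F$ be the set of outcome vectors $y^*$ that give the observed values of $\lfloor n^2T_{-j}\rfloor$ and $\hat{\mathsf s}$. For $b\in\mathbb R$, define the probability measure

$$Q_b(dy^*)\ \propto\ 1(y^*\in\mathcal F)\,e^{bT_j(y^*)}\,\nu^{\otimes n}(dy^*).$$

Let $\xi$ be an independent uniform variable, used only to break ties. Put

$$U(b)=Q_b[T_j(y^*)<T_j]+\xi\,Q_b[T_j(y^*)=T_j],\qquad \mathrm{CI}_j=\{b:\zeta/2\le U(b)\le1-\zeta/2\}.$$

The family $Q_b$ has monotone likelihood ratio in $T_j$. Hence $U$ is continuous and nonincreasing, and $\mathrm{CI}_j$ is an interval.

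**Proposition 3.1** (Finite-sample coverage). *Let $\epsilon_n=n^{-2}\|\theta_{0,-j}\|_1$. For all $n$, $p$, $\theta_0$, weights and selection rules,*

$$\zeta e^{-\epsilon_n}\le P[\theta_{0j}\notin\mathrm{CI}_j\mid X,\hat{\mathsf s}]\le\zeta e^{\epsilon_n}\quad\text{a.s.}$$

*If the outcomes and covariates are integers, this probability equals $\zeta$.*

The proof, in Appendix A.1, is classical. By itself the proposition does not make the interval useful: if $\mathcal F$ is a single point, $\mathrm{CI}_j$ is either empty or the whole line.

### 3.2 The length of the interval

Let $\psi_i$ be the residual of $d_iy_i$ after $L^2$ projection on functions of the form $g_1(d_i,z_i)+g_2(y_i,z_i)$. This is the efficient score of the semiparametric odds ratio model (see Chen, 2007). Define

$$\iota_i=\mathrm E\psi_i^2,\qquad \gamma_l=\frac{\sum_{i\in I_l}\iota_iw_i}{\sum_{i\in I_l}\iota_iw_i^2},\qquad \mathcal I_j=\frac1n\sum_{l}\sum_{i\in I_l}\iota_i(1-\gamma_lw_i)^2. \tag{3.2}$$

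Thus $\mathcal I_j$ is the information left after removing the weighted version of the score. Lemma B.1 shows that $c\le\mathcal I_j\le C$. For $i\in I_l$ put

$$\phi_i=\mathcal I_j^{-1/2}(1-\gamma_lw_i)\psi_i,\qquad W=n^{-1/2}\sum_{i=1}^n\phi_i.$$

Let $P_t$ be the law of the data when $\theta_{0j}$ is replaced by $b_t=\theta_{0j}+t/\sqrt{n\mathcal I_j}$.

**Lemma 3.2** (Conditional central limit theorem). *Let Assumptions 1 and 2 hold and $p\log n/n\to0$. For each fixed $t$,*

$$\sup_u\big|P_t[W\le u\mid\mathcal G]-\Phi(u-t)\big|\to0\quad\text{in }P_t\text{-probability}.$$

Appendix A.2 contains the proof. The statistic $W$ depends on unknown quantities, but the interval does not use it. It serves as a benchmark that the Neyman–Pearson test must match.

**Theorem 3.3** (Main result). *Let Assumptions 1 and 2 hold and $p\log n/n\to0$. For every selection outcome, the conditional coverage of $\mathrm{CI}_j$ is within $Cp/n^2$ of $1-\zeta$. The interval is nonempty wpa 1, its endpoints are $\theta_{0j}+O_p(n^{-1/2})$, and*

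$$\operatorname{length}(\mathrm{CI}_j)\le\frac{2q+o_p(1)}{\sqrt{n\mathcal I_j}}. \tag{3.3}$$

The theorem is proved in Appendix A.3. The constant in (3.3) does not depend on the selection rule or on the size of the selected model. If the $x_i$ are identically distributed and $V=1$, then

$$\mathcal I_j=\iota_1\Big(1-\frac1{\mathrm{deff}}\Big),\qquad \mathrm{deff}=\frac{n\sum_iw_i^2}{(\sum_iw_i)^2},$$

where deff is the design effect of Kish (1965). The weights thus act like a hold-out sample containing a fraction $1-1/\mathrm{deff}$ of the observations.

## 4 Survey logit

Let $y_i\in\{0,1\}$ and $\mu_i=\Lambda(x_i'\theta_0)$, where $\Lambda$ is the logistic CDF. Then

$$\psi_i=\{d_i-m_i(z_i)\}(y_i-\mu_i),\qquad m_i(z_i)=\frac{\mathrm E[d_i\mu_i(1-\mu_i)\mid z_i]}{\mathrm E[\mu_i(1-\mu_i)\mid z_i]}. \tag{4.1}$$

Indeed, this function has mean zero given $(d_i,z_i)$ and given $(y_i,z_i)$, and it differs from $d_iy_i$ by a function of the form $g_1+g_2$.

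The average marginal effect of a binary regressor has the sign of its coefficient. Hence $\mathrm{CI}_j$ also gives a selective test that this effect is zero.

### 4.1 Sharpness

We first show that no equal-tailed method improves the constant in (3.3) for all rules.

**Proposition 4.1** (The constant). *Consider the logit model with integer covariates, $V=1$ and $\hat{\mathsf s}=T_w$. Let Assumptions 1 and 2(a) hold, let $p\log n/n\to0$, and suppose that $m_i(z)=z'\kappa$ for some $\kappa$ and all $i$.*

*Then $\mathrm{CI}_j$ has endpoints $\theta_{0j}+(W\pm q+o_p(1))/\sqrt{n\mathcal I_j}$. Moreover, if an upper limit $\bar b$ satisfies $P_\theta[\bar b<\theta_j\mid X,\hat{\mathsf s}]\le\zeta/2$ for all $\theta$, then*

$$\liminf_n P[\bar b\ge b_t]\ge\Phi(q-t)\quad\text{for all }t>0.$$

*The symmetric bound holds for lower limits, and $\mathrm{CI}_j$ attains both bounds.*

The proof is in Appendix A.4. The condition on $m_i$ holds, for example, if $\theta_{0j}=0$ and the $d_i$ are identically distributed and independent of $z_i$.

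**Proposition 4.2** (The dimension). *Consider the logit model with independent Bernoulli$(1/2)$ regressors, positive weights and $p\ge3n/\log n$. Wpa 1, the matrix $X$ has the following properties.*

*(a) Take any selection rule and any confidence set with conditional coverage exactly $1-\zeta$ for all $\theta$. Given the data, the set contains each $b\in\mathbb R$ with probability $1-\zeta$.*

*(b) Take $\hat{\mathsf s}=T_w$ and any confidence set with conditional coverage at least $1-\zeta$ for all $\theta$. Given the data, the set contains each $b\in\mathbb R$ with probability at least $1-\zeta$.*

Here coverage is conditional on $(X,\hat{\mathsf s})$, and the sets may be randomized. The proof, in Appendix A.5, uses the coin-weighing argument of Erdős and Rényi (1963). The proposition does not rule out useful conservative intervals for a particular rule, such as the Lasso, at larger $p$.

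### 4.2 A closed-form interval

Computing $\mathrm{CI}_j$ requires integration over $\mathcal F$, and we do not claim a polynomial-time algorithm for it. With accurate pilot estimators, a one-step estimator attains the bound (3.3), although its coverage is only asymptotic. We use cross-fitting as in Chernozhukov et al. (2018).

Divide the sample into two fixed halves. For observation $i$, let $\hat\theta^{(i)}$ and $\hat m_i$ be estimated from the other half, with $|\hat m_i|\le K$. Selection still uses the whole sample. Put

$$\hat\mu_i=\Lambda(x_i'\hat\theta^{(i)}),\qquad \hat e_i=d_i-\hat m_i(z_i),\qquad \hat\iota_i=\hat e_i^2\hat\mu_i(1-\hat\mu_i).$$

Obtain $\hat\gamma_l$ and $\hat{\mathcal I}_j$ by substituting $\hat\iota_i$ in (3.2), and define

$$\check\theta_j=\frac1{n\hat{\mathcal I}_j}\sum_l\sum_{i\in I_l}(1-\hat\gamma_lw_i)\big\{\hat e_i(y_i-\hat\mu_i)+\hat\iota_i\hat\theta_j^{(i)}\big\}.$$

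Let $\rho_i^2$ be the expectation of $\{x_i'(\hat\theta^{(i)}-\theta_0)\}^2+\{\hat m_i(z_i)-m_i(z_i)\}^2$ given the other half.

**Proposition 4.3** (One-step interval). *In the logit model, let the conditions of Theorem 3.3 hold and let $\sum_i\rho_i^2=o_p(\sqrt n)$. Then*

$$P\Big[|\check\theta_j-\theta_{0j}|\le q\,(n\hat{\mathcal I}_j)^{-1/2}\ \Big|\ X,\hat{\mathsf s}\Big]\xrightarrow{p}1-\zeta.$$

Appendix A.6 gives the proof. The rate condition is the usual $n^{-1/4}$ requirement on the pilots, and it does not restrict the selected model.

## 5 Conclusion

With unequal weights, selection based on the weighted likelihood leaves a fixed share of the information about a coefficient unused. A conditional interval recovers this share with finite-sample coverage for $p=o(n/\log n)$.

The results rely on (2.1) holding in the sample. They do not cover outcome-dependent stratification, pseudo-true coefficients or the magnitude of marginal effects. The length bound concerns one coefficient at a time. For designs outside Assumptions 2(a) and 2(c), we have proved it only after rounding $T_w$.

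## A Proofs

### A.1 Proposition 3.1

Given $\mathcal G$, the outcome vector has $\nu^{\otimes n}$-density proportional to $1_{\mathcal F}\exp(\theta_{0j}T_j+\theta_{0,-j}'T_{-j})$. On $\mathcal F$, the term $\theta_{0,-j}'T_{-j}$ varies by at most $\epsilon_n$. For integer data it is constant. Therefore

$$e^{-\epsilon_n}\le \frac{dP[\,\cdot\mid\mathcal G]}{dQ_{\theta_{0j}}}\le e^{\epsilon_n}, \tag{A.1}$$

and the ratio equals one for integer data. Under $Q_{\theta_{0j}}$, the randomized probability integral transform $U(\theta_{0j})$ is uniform. This proves the claim conditional on $\mathcal G$, and averaging gives it conditional on $(X,\hat{\mathsf s})$. ∎

### A.2 Lemma 3.2

Let $f_t$ be the outcome density under $P_t$, and put $r_i=d_i\{y_i-\dot a(x_i'\theta_0)\}$. Since $y_i$, $d_i$ and $\ddot a$ are bounded,

$$(f_0/f_t)(y_i\mid x_i)=1-t\,r_i/\sqrt{n\mathcal I_j}+O(1/n)$$

uniformly. The likelihood ratios between $P_0$ and $P_t$ thus have bounded second moments, so the two laws are mutually contiguous.

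Define $\phi_i^t=\phi_if_0/f_t$ and $W^t=n^{-1/2}\sum_i\phi_i^t$. We have $\phi_i^tf_t=\phi_if_0$. By Lemma B.1, $\phi_i^t$ therefore has $P_t$-mean zero given $(d_i,z_i)$ and given $(y_i,z_i)$. Also,

$$\sum_{i\in I_l}w_i\mathrm E_t[\phi_i^td_iy_i]=\mathcal I_j^{-1/2}\sum_{i\in I_l}w_i(1-\gamma_lw_i)\iota_i=0.$$

Fix $u\in\mathbb R$ and let $\Pi_n=\prod_i(1+u\phi_i^t/\sqrt n)$. Lemma B.2 applies under $P_t$, with $(R,Y^*)$ taken from Lemma B.4.

By Lemma B.4 and contiguity, there is an event of $P_t$-probability $1-o(1)$ on which the variables generating $\mathcal G$ are functions of $(X,R,Y^*)$. On this event, any $\mathcal G$-measurable $F$ with $|F|\le1$ agrees with a function $F^*$ of $(X,R,Y^*)$ with $|F^*|\le 1$. Since $\mathrm E_t\Pi_n^2\le C$, Cauchy–Schwarz and Lemma B.2 give $\sup_F|\mathrm E_t[(\Pi_n-1)F]|\to0$. That is, $\mathrm E_t[\Pi_n\mid\mathcal G]\to1$ in $L^1$.

Next, $n^{-1}\sum_i(\phi_i^t)^2\to1$ in probability, so $\log\Pi_n=uW^t-u^2/2+o_p(1)$. Both $\Pi_n$ and $e^{uW^t}$ are bounded in $L^2$. It follows that

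$$\mathrm E_t[e^{uW^t}\mid\mathcal G]\to e^{u^2/2}\quad\text{in }L^1(P_t). \tag{A.2}$$

Convergence of moment generating functions at all rational $u$ implies weak convergence. By a subsequence argument, the conditional law of $W^t$ converges in probability to $N(0,1)$. The convergence holds in Kolmogorov distance because $\Phi$ is continuous.

Finally, $\mathrm E[\psi_ir_i]=\iota_i$ and $\sum_l\sum_{i\in I_l}(1-\gamma_lw_i)\iota_i=n\mathcal I_j$. Hence

$$W^t=W-\frac{t}{n\sqrt{\mathcal I_j}}\sum_i\phi_ir_i+O(n^{-1/2})=W-t+o_p(1).$$

By Markov's inequality, the $o_p(1)$ term is also negligible conditional on $\mathcal G$. ∎

### A.3 Theorem 3.3

The coverage statement follows from Proposition 3.1, since $\epsilon_n\le Kp/n^2$.

Apply (A.1) under $P_t$ and combine it with Lemma 3.2 and contiguity. For each fixed $t$, under $P_0$,

$$\sup_u\big|Q_{b_t}[W(X,y^*)\le u]-\Phi(u-t)\big|=o_p(1). \tag{A.3}$$

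Let $v(t)=1-U(b_t)$. This is the rejection probability under $Q_{b_t}$ of the test

$$1\{T_j(y^*)>T_j\}+(1-\xi)1\{T_j(y^*)=T_j\}.$$

For $t_1<t_2$, the Neyman–Pearson lemma shows that this test is most powerful at level $v(t_1)$ for $Q_{b_{t_1}}$ against $Q_{b_{t_2}}$. Compare it with a test that rejects for large $W(X,y^*)$. The map $v\mapsto\Phi(\Phi^{-1}(v)+t_2-t_1)$ is uniformly continuous on $[0,1]$, so (A.3) gives

$$v(t_2)\ge\Phi\big(\Phi^{-1}(v(t_1))+t_2-t_1\big)-o_p(1). \tag{A.4}$$

By (A.1), $v(0)$ is asymptotically uniform. Apply (A.4) to the pairs $(0,A)$ and $(-A,0)$. It shows that

$$\lim_{A\to\infty}\liminf_nP[v(-A)<\zeta/2,\ v(A)>1-\zeta/2]=1.$$

On this event, continuity and monotonicity of $v$ imply that $\mathrm{CI}_j$ is nonempty and contained in $(b_{-A},b_A)$.

Fix $\varepsilon>0$. Suppose also that $\sqrt{n\mathcal I_j}\operatorname{length}(\mathrm{CI}_j)>2q+3\varepsilon$. Then the finite grid $\varepsilon\mathbb Z\cap[-A,A]$ contains points $t_1,t_2$ such that

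$$t_2-t_1\ge2q+\varepsilon,\qquad v(t_1)\ge\Phi(-q),\qquad v(t_2)\le\Phi(q).$$

Inequality (A.4) holds simultaneously for all pairs on this grid and gives $v(t_2)\ge\Phi(q+\varepsilon)-o_p(1)$. The supposed event therefore has probability tending to zero. Letting $A\to\infty$ proves (3.3). ∎

### A.4 Proposition 4.1

By (4.1), $\sqrt{n\mathcal I_j}\,W$ equals $T_j-\kappa'T_{-j}$ plus a function of $(X,T_w)$. On $\mathcal F$, it is therefore $T_j$ plus a constant. Then (A.3) gives $U(b_t)=\Phi(W-t)+o_p(1)$ for each $t$. By monotonicity, the endpoints have the stated form.

For the lower bound, let $\theta^t$ have coordinates $\theta^t_j=b_t$ and $\theta^t_{-j}=\theta_{0,-j}-t\kappa/\sqrt{n\mathcal I_j}$. Given $(X,T_w)$, the likelihood ratio of $\theta^t$ to $\theta_0$ is

$$\ell_n=e^{tW}/\mathrm E[e^{tW}\mid X,T_w].$$

By (A.2) under $P_0$, $\ell_n$ converges in distribution to $e^{tN-t^2/2}$, where $N\sim N(0,1)$.

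Conditional validity at $\theta^t$ gives $\mathrm E[\ell_n1(\bar b<b_t)]\le\zeta/2$. With $k=e^{t(t-q)-t^2/2}$,

$$P[\bar b<b_t]\le\frac{\zeta}{2k}+\mathrm E(1-\ell_n/k)_+\ \longrightarrow\ \frac\zeta{2k}+\Phi(t-q)-\frac{\Phi(-q)}k=\Phi(t-q).$$

Lower limits are treated symmetrically. The endpoint expansion shows that $\mathrm{CI}_j$ attains equality. ∎

### A.5 Proposition 4.2

We use the following bound of Erdős (1945). A sum of $k$ independent Bernoulli$(1/2)$ variables with nonzero real coefficients takes any given value with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le\min(1/2,k^{-1/2})$.

The map $y\mapsto T_{-j}$ fails to be injective only if some nonzero $u\in\{-1,0,1\}^n$ is orthogonal to the $p-1$ random columns other than column $j$. Let $k_0=\lceil n/\log^3n\rceil$. Separating vectors with at most $k_0$ nonzero entries from the rest, this has probability at most

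$$(2n+1)^{k_0}2^{-(p-1)}+3^nk_0^{-(p-1)/2}.$$

Both terms tend to zero, the second because $\log3<3/2$. The same argument with coefficients $w_iu_i$ shows that $y\mapsto T_w$ is injective wpa 1.

Fix an $X$ for which both maps are injective. Let $\pi_b(y)$ be the probability that the confidence set contains $b$ given $y$. In case (a), for each outcome $\mathsf s$ and all $\theta_{-j}$,

$$\sum_{y:\hat{\mathsf s}(y)=\mathsf s}\{\pi_b(y)-(1-\zeta)\}\,e^{bT_j(y)+\theta_{-j}'T_{-j}(y)}=0.$$

Exponentials with distinct exponent vectors are linearly independent, so $\pi_b(y)=1-\zeta$ for every $y$. In case (b), conditioning on $\hat{\mathsf s}$ fixes $y$. Validity at any $\theta$ with $\theta_j=b$ then gives $\pi_b(y)\ge1-\zeta$. ∎

### A.6 Proposition 4.3

Put $\delta=\hat\theta^{(i)}-\theta_0$ and $\hat\psi_i=\hat e_i(y_i-\hat\mu_i)+\hat\iota_i\delta_j$. Write $\mathrm E^*$ for expectation given the other half. Assumption 1(b) gives $\delta_j^2\le K\rho_i^2$.

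Taylor's theorem and the definition of $m_i$ yield

$$\mathrm E^*[\hat e_i(y_i-\hat\mu_i)]=-\mathrm E^*[\{d_i-m_i(z_i)\}\mu_i(1-\mu_i)x_i'\delta]+O(\rho_i^2)=-\iota_i\delta_j+O(\rho_i^2).$$

Also $\mathrm E^*\hat\iota_i=\iota_i+O(\rho_i)$. Thus $\hat\psi_i-\psi_i$ has conditional mean and conditional second moment of order $\rho_i^2$.

For any bounded constants $k_i$, Chebyshev's inequality within each half gives

$$n^{-1/2}\sum_ik_i(\hat\psi_i-\psi_i)=o_p(1),\qquad n^{-1}\sum_ik_i(\hat\iota_i-\iota_i)=o_p(1).$$

Hence $\hat\gamma_l-\gamma_l$ and $\hat{\mathcal I}_j-\mathcal I_j$ are $o_p(1)$. Since $\sum_l\sum_{i\in I_l}(1-\hat\gamma_lw_i)\hat\iota_i=n\hat{\mathcal I}_j$,

$$(n\hat{\mathcal I}_j)^{1/2}(\check\theta_j-\theta_{0j})=(n\hat{\mathcal I}_j)^{-1/2}\sum_l\sum_{i\in I_l}(1-\hat\gamma_lw_i)\hat\psi_i=W+o_p(1).$$

The claim follows from Lemma 3.2 with $t=0$. ∎

## B Supplementary lemmas

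Assumption 1 is maintained throughout. Let $\nu_z$ be the outcome law at $(d,z)=(0,z)$. The density of $y_i$ with respect to $\nu_{z_i}$ is

$$g(d,z,y)=\exp\{yd\theta_{0j}-a(d\theta_{0j}+z'\theta_{0,-j})+a(z'\theta_{0,-j})\}.$$

Since $y$, $d$, $\theta_{0j}$ and $\dot a$ are bounded, there is a constant $\varrho\in(0,1)$ with

$$\varrho\le g\le C. \tag{B.1}$$

Let $\mathcal Z=\{z:|z'\theta_{0,-j}|\le A_0\}$. For a large enough constant $A_0$, Markov's inequality and (2.1) give

$$\mathrm E[\operatorname{Var}(d_i\mid z_i)1(z_i\in\mathcal Z)]\ge\frac1{2K},\qquad \nu_z\ge c\,\nu\ \text{ for }z\in\mathcal Z. \tag{B.2}$$

These bounds also hold under each $P_t$.

**Lemma B.1** (The score). *The $\psi_i$ are uniformly bounded, and*

$$\mathrm E[\psi_i\mid d_i,z_i]=\mathrm E[\psi_i\mid y_i,z_i]=0,\qquad \mathrm E[\psi_id_iy_i]=\iota_i.$$

*Moreover, $\iota_i$ and $\mathcal I_j$ lie in $[c,C]$.*

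*Proof.* Condition on $z_i$ and drop the index $i$. Define the operators $(\mathsf Ak)(d)=\mathrm E[k(y)\mid d]$ and $(\mathsf Bk)(y)=\mathrm E[k(d)\mid y]$. By (B.1), $\mathsf A$ contracts the oscillation of a function by the factor $1-\varrho$. The operator $\mathsf B$ does not increase oscillation.

Put $r=d\{y-\dot a(x'\theta_0)\}$ and $k=\sum_{m\ge0}(\mathsf{BA})^m\mathrm E[r\mid y]$. The terms have mean zero and geometrically decreasing oscillation, so $|k|\le C$. The bounded function $r-k(y)+(\mathsf Ak)(d)$ has mean zero given $d$ and given $y$. It differs from $dy$ by a function of the form $g_1+g_2$, so it equals $\psi$. The identity $\mathrm E[\psi dy]=\mathrm E\psi^2$ follows.

By (B.1), the conditional law of $(d,y)$ given $z$ dominates $\varrho$ times the product of the conditional law of $d$ and $\nu_z$. Minimizing the squared projection error under this product law and using (B.2) gives

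$$\iota_i\ge\varrho\,\mathrm E[\operatorname{Var}(d_i\mid z_i)\operatorname{Var}_{\nu_{z_i}}(y)]\ge c.$$

Finally, Assumption 1(c) gives

$$\min_\gamma\sum_{i\in I_l}(1-\gamma w_i)^2=\frac{|I_l|\sum_{i\in I_l}(w_i-\bar w_l)^2}{\sum_{i\in I_l}w_i^2}\ge \frac n{K^3}.$$

Hence $\mathcal I_j\ge c$. The upper bounds are immediate. ∎

The next lemma is the main technical step. Let $Y_l=\sum_{i\in I_l}w_id_iy_i$ and $Y=(Y_l)_{l\le V}$. Let $\eta\in\mathbb R^V$ be independent of the data, with independent coordinates having characteristic function $(1-|s|/\pi)_+$.

For $n^{-C}\le h\le C$, we call $Y^*$ a *reading of $Y$ at resolution $h$* in either of two cases: $Y^*=Y+h\eta$, or $Y\in h\mathbb Z^V$ a.s. and $Y^*=Y$. We call $h$ *admissible* if, for all $l$ and $|s|\le\pi/h$,

$$\sum_{i\in I_l}\mathrm E\big[1-\cos\{sw_i(d_i-d_i')(\tilde y_i-\tilde y_i')\}\big]\ge cn\min(s^2,1). \tag{B.3}$$

Here the four variables are independent given $z_i$. The variable $d_i'$ is a conditional copy of $d_i$, and $\tilde y_i,\tilde y_i'$ have law $\nu_{z_i}$.

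**Lemma B.2** (Perturbations that conditioning does not detect). *Let $R$ be a function of $(y_i,z_i)_{i\le n}$ with at most $N_n=e^{o(n)}$ values. Let $Y^*$ be a reading at an admissible resolution. Let $\varphi_i(d_i,z_i,y_i)$ be uniformly bounded, with*

$$\mathrm E[\varphi_i\mid d_i,z_i]=\mathrm E[\varphi_i\mid y_i,z_i]=0,\qquad\sum_{i\in I_l}w_i\mathrm E[\varphi_id_iy_i]=0\ \text{ for all } l. \tag{B.4}$$

*Then $\Pi_n=\prod_i(1+\varphi_i/\sqrt n)$ satisfies $\mathrm E\big|\mathrm E[\Pi_n\mid X,R,Y^*]-1\big|\to0$.*

*Proof.* There are five steps.

**Step 1: Reduction to independent $d_i$ and $y_i$.** By (B.1), we can generate the outcomes as follows. Draw $B_i\sim\text{Bernoulli}(\varrho)$ independently of $x_i$. If $B_i=1$, draw $y_i$ from $\nu_{z_i}$. Otherwise, draw it from the $\nu_{z_i}$-density $(g-\varrho)/(1-\varrho)$. Put

$$\alpha_i=B_i\varphi_i\,g(d_i,z_i,y_i)/\varrho,\qquad\tilde\Pi=\prod_i(1+\alpha_i/\sqrt n).$$

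Since $P[B_i=1\mid x_i,y_i]=\varrho/g$, we have $\mathrm E[\tilde\Pi\mid X,y]=\Pi_n$.

Let $\mathcal H$ be generated by all $B_i$, all $z_i$, and the pairs $(d_i,y_i)$ with $B_i=0$. Call the remaining $d_i$ and $y_i$ *free*. Given $\mathcal H$, all free variables are independent. Write $\mathrm E_d$ for integration over the free $d_i$.

By (B.4), $\alpha_i$ integrates to zero over $d_i$ alone and over $y_i$ alone. In particular, $\mathrm E_d\tilde\Pi^2\le C$.

**Step 2: Fourier inversion.** Put $p_r=P[R=r\mid\mathcal H]$ and $\mathcal E=\{p_R\ge1/(nN_n)\}$. Then $P[\mathcal E^c]\le1/n$. Let $\mathcal C$ be the cube of side $A\sqrt n$ centered at $\mathrm EY$, where $A\geq1$. Define

$$\chi(s)=\mathrm E[(\tilde\Pi-1)e^{\mathrm is'Y}\mid\mathcal H,X,R],\qquad J_n=n^{V/2}\int_{[-\pi/h,\pi/h]^V}\mathrm E[1_{\mathcal E}|\chi(s)|^2]\,ds.$$

Consider the signed measure $\mathsf m(\cdot)=\mathrm E[(\tilde\Pi-1)1(Y^*\in\cdot)\mid\mathcal H,X,R]$. Apply Cauchy–Schwarz and Plancherel's identity, on $\mathbb R^V$ or on $h\mathbb Z^V$ according to the type of reading. In both cases,

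$$|\mathsf m|(\mathcal C)^2\le C(A\sqrt n)^V\int_{[-\pi/h,\pi/h]^V}|\chi(s)|^2ds.$$

Consequently,

$$\mathrm E\big|\mathrm E[\Pi_n\mid X,R,Y^*]-1\big|\le C\big(n^{-1}+P[Y^*\notin\mathcal C]\big)^{1/2}+CA^{V/2}J_n^{1/2}.$$

Chebyshev's inequality and $h\eta=O_p(1)$ give $\limsup_nP[Y^*\notin\mathcal C]\le C/A^2$. It therefore suffices to show that $J_n\to0$.

**Step 3: Two copies.** Let $y'$ be obtained from $y$ by independently redrawing the free outcomes. A prime on $R$, $Y$, $\alpha_i$ or $\tilde\Pi$ denotes its value at $y'$. Since $R$ does not involve the free $d_i$,

$$\mathrm E[1_{\mathcal E}|\chi(s)|^2]=\mathrm E[\omega\,\Gamma(s)],$$

where

$$\omega=\frac{1_{\mathcal E}1(R=R')}{p_R},\qquad\Gamma(s)=\mathrm E_d\Big[(\tilde\Pi-1)(\tilde\Pi'-1)e^{\mathrm i\sum_ls_l(Y_l-Y_l')}\Big].$$

We have $0\le\omega\le nN_n$, $\mathrm E\omega\le1$ and $|\Gamma|\le C$. Because $N_n=e^{o(n)}$, an event of probability $O(e^{-cn})$ contributes $O(e^{-cn/2})$ to $\mathrm E[\omega|\Gamma(s)|]$.

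Put $\delta_i=B_iw_i(d_i-\mathrm E[d_i\mid z_i])(y_i-y_i')$. Up to a factor of modulus one, $\Gamma=\Gamma_{11}-\Gamma_{10}-\Gamma_{01}+\Gamma_{00}$, where

$$\Gamma_{kk'}(s)=\prod_l\prod_{i\in I_l}\mathrm E_d\Big[\Big(1+\frac{k\alpha_i}{\sqrt n}\Big)\Big(1+\frac{k'\alpha_i'}{\sqrt n}\Big)e^{\mathrm is_l\delta_i}\Big]. \tag{B.5}$$

**Step 4: Low frequencies.** Fix $u\in\mathbb R^V$. The bounded variables $\alpha_i,\alpha_i',\delta_i$ have $\mathrm E_d$-mean zero. Expanding each factor of (B.5) gives

$$\Gamma_{kk'}\Big(\frac u{\sqrt n}\Big)=\exp\Big\{\frac1n\sum_l\sum_{i\in I_l}\mathrm E_d\Big[kk'\alpha_i\alpha_i'+\mathrm iu_l(k\alpha_i+k'\alpha_i')\delta_i-\frac{u_l^2\delta_i^2}2\Big]+O(n^{-1/2})\Big\}.$$

By (B.4),

$$\mathrm E[\alpha_i\alpha_i']=0,\qquad\mathrm E[\alpha_i\delta_i]=-\mathrm E[\alpha_i'\delta_i]=w_i\mathrm E[\varphi_id_iy_i].$$

Within each fold, the sums of $\mathrm E_d[\alpha_i\alpha_i']$, $\mathrm E_d[\alpha_i\delta_i]$ and $\mathrm E_d[\alpha_i'\delta_i]$ thus have mean zero. Their terms are bounded and independent across $i$. By Hoeffding's inequality, all these sums are at most $\varepsilon n$ in absolute value, except on an event of probability $Ce^{-c\varepsilon^2n}$.

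Outside that event, the four exponents agree up to $O(\varepsilon+n^{-1/2})$. Hence $|\Gamma(u/\sqrt n)|=O(\varepsilon+n^{-1/2})$ there. Since $\varepsilon$ is arbitrary, Step 3 gives $\mathrm E[\omega|\Gamma(u/\sqrt n)|]\to0$. By bounded convergence, the region $\|s\|_\infty\le A'/\sqrt n$ contributes $o(1)$ to $J_n$ for every fixed $A'$.

**Step 5: High frequencies.** For $i\in I_l$, put $e_i=1-|\mathrm E_de^{\mathrm is_l\delta_i}|^2$. Since $\mathrm E_d\alpha_i=0$, Cauchy–Schwarz gives $|\mathrm E_d[\alpha_ie^{\mathrm is_l\delta_i}]|\le C\sqrt{e_i}$. The same holds for $\alpha_i'$. Each factor in (B.5) therefore has modulus at most

$$\sqrt{1-e_i}+C\sqrt{e_i/n}+C/n\ \le\ 1-e_i/4+C'/n.$$

Thus $|\Gamma(s)|\le C\exp(-\sum_ie_i/4)$.

The $e_i$ are independent and lie in $[0,C\min(s_l^2,1)]$. Their means are $\varrho$ times the summands in (B.3). By Hoeffding's inequality, for each $s$,

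$$\sum_ie_i\ge cn\sum_l\min(s_l^2,1)$$

except on an event of probability $Ce^{-cn}$. Step 3 now gives, uniformly on $[-\pi/h,\pi/h]^V$,

$$\mathrm E[\omega|\Gamma(s)|]\le C\exp\Big\{-cn\sum_l\min(s_l^2,1)\Big\}+Ce^{-cn}.$$

Since $1/h\le n^C$, the region $\|s\|_\infty>A'/\sqrt n$ contributes at most $C\int_{\|u\|_\infty>A'}e^{-c\|u\|^2}du+o(1)$ to $J_n$. Letting $A'\to\infty$ proves that $J_n\to0$. ∎

The remaining lemmas show that the selection outcome can be recovered from variables of the kind allowed in Lemma B.2.

**Lemma B.3** (Stability of the Lasso signs). *Let Assumption 2(c) hold and $p\log n/n\to0$. Put $\Delta_n=n^{-2}$ in the bounded density case, and $\Delta_n=(\sqrt n/p)^{1/2}$ in the case $p=o(\sqrt n)$. Let $\hat\theta(e)$ minimize (2.2) with $T_w+e$ in place of $T_w$. Wpa 1, $\hat\theta(e)$ is unique and its slopes have the same signs for all $\|e\|\le\Delta_n$.*

*Proof.* **Step 1: Curvature.** We use two standard bounds for independent rows of bounded sub-Gaussian norm, both obtained by a net argument (Vershynin, 2010, Section 5.4; JT, Lemma 3.4). First, $\|X'X/n-\mathrm E[X'X/n]\|=O_p(\sqrt{p/n})$. Second, for a fixed set $I$ of rows, $\|X_I\|^2\le C(|I|+p+t)$ with probability at least $1-e^{-t}$.

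By a union bound, wpa 1 every $I$ with $|I|\le\varepsilon n$ satisfies $\|X_I\|^2\le C\{p+\varepsilon n\log(3/\varepsilon)\}$. For a small constant $\varepsilon$, deleting any $\varepsilon n$ rows therefore leaves a Gram matrix with smallest eigenvalue at least $cn$.

The eigenvalue condition and Assumption 1(a) give $\|\theta_0\|\le C$. For $\|\theta-\theta_0\|\le1$, at most $Cn/A^2$ rows have $|x_i'\theta|>A$. Choose $A$ so that this is at most $\varepsilon n$. Since $\ddot a$ is bounded, and is bounded below on $[-A,A]$, the Hessian of $\sum_iw_ia(x_i'\theta)$ has eigenvalues in $[cn,Cn]$ on this ball.

The gradient of the smooth part of (2.2) at $\theta_0$ has norm $O_p(\sqrt{np})$. The penalty is Lipschitz with constant $n\lambda\sqrt p=o(n)$. By convexity, wpa 1 and uniformly over $\|e\|\le\Delta_n$, the minimizer $\hat\theta(e)$ is unique, is within $o(1)$ of $\theta_0$, and is $C/n$-Lipschitz in $e$.

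**Step 2: A sign change forces a near tie.** Suppose the sign of slope $k$ is not constant on $\|e\|\le\Delta_n$. Then some $e^*$ with $\hat\theta_k(e^*)=0$ is a limit of points at which $\hat\theta_k\neq0$. By the Karush–Kuhn–Tucker conditions and continuity, the $k$th score at $e^*$ equals $\pm n\lambda$.

The vector $\hat\theta(e^*)$ also solves the problem constrained by $\theta_k=0$. By Step 1, the constrained solution $\theta^{(k)}$ at $e=0$ is unique and lies within $C\Delta_n/n$ of $\hat\theta(e^*)$. Put $r_{ik}=w_i\{y_i-\dot a(x_i'\theta^{(k)})\}$. It follows that

$$\Big|\,\Big|\sum_ix_{ik}r_{ik}\Big|-n\lambda\Big|\le C\Delta_n. \tag{B.6}$$

Let $\sigma_{ik}^2=\operatorname{Var}(x_{ik}\mid x_{i,-k})$. In both cases of Assumption 2(c), $\mathrm E\sigma_{ik}^2\ge c$. Truncation as in (B.2), Hoeffding's inequality and a union bound show that wpa 1,

$$\sum_i\sigma_{ik}^2w_i^2\{y_i-\dot a(x_i'\theta_0)\}^2\ge2cn\quad\text{for all }k.$$

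For a slope whose sign changes, $\|X(\theta^{(k)}-\theta_0)\|=o(\sqrt n)$. Hence

$$\sum_i\sigma_{ik}^2r_{ik}^2\ge cn. \tag{B.7}$$

**Step 3: Near ties are rare.** Set $r_{ik}=0$ when the constrained problem has no unique solution. The $r_{ik}$ are then bounded functions of $y$ and of the columns of $X$ other than $k$. Given these variables, the $x_{ik}$ are independent. By (B.1) applied to coordinate $k$, their conditional laws have densities in $[c,C]$ relative to the laws of $x_{ik}$ given $x_{i,-k}$.

On (B.7), the Berry–Esseen theorem bounds the conditional probability of (B.6) by $C(\Delta_n+1)/\sqrt n$. In the bounded density case, (B.7) implies that some $|r_{ik}|\ge c$, which gives the bound $C\Delta_n$. In each case, the sum of the relevant bound over $k\le p$ tends to zero. ∎

**Lemma B.4** (Recovering the selection). *Let Assumption 2 hold and $p\log n/n\to0$. There are $R$ and $Y^*$ as in Lemma B.2 such that $\lfloor n^2T_{-j}\rfloor$ is a function of $R$, and $\hat{\mathsf s}$ agrees wpa 1 with a function of $(X,R,Y^*)$.*

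*Proof.* Split $T_w$ into $Y$ and the remaining coordinates $T_{w,-j}$. Neither $T_{-j}$ nor $T_{w,-j}$ involves the $d_i$. In every case, $R$ consists of $\lfloor n^2T_{-j}\rfloor$ and a record of $T_{w,-j}$ with at most $n^C$ possible values per coordinate. Thus $\log N_n=O(p\log n)=o(n)$.

The inequality $1-\cos u\ge u^2/4$ for $|u|\le1$, together with (B.2), proves (B.3) for $|s|\le s_0$, where $s_0>0$ is a constant. In particular, $h=\pi/s_0$ is always admissible.

*Under Assumption 2(a),* record $T_{w,-j}$ exactly and take $Y^*=Y\in h\mathbb Z^V$. By (B.2), the event $|d_i-d_i'|=|\tilde y_i-\tilde y_i'|=1$ has probability at least $c$. Hence (3.1) implies (B.3). The pair $(R,Y^*)$ determines $T_w$.

*Under Assumption 2(b),* record $\lfloor T_{w,-j}/h_n\rfloor$ and take $Y^*=Y+h\eta$ with $h=\pi/s_0$. By Lemma B.1, $cn\le\operatorname{Var}Y_l\le Cn$. For fixed $A$ and $A'$, the Chebyshev and Berry–Esseen inequalities give

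$$P[\operatorname{dist}(Y_l,h_n\mathbb Z)\le A]\le\frac C{A'^2}+C\Big(\frac{A'\sqrt n}{h_n}+1\Big)\frac{A+1}{\sqrt n}.$$

Let $n\to\infty$ and then $A'\to\infty$. Since $h\eta=O_p(1)$, we obtain $\lfloor Y^*/h_n\rfloor=\lfloor Y/h_n\rfloor$ wpa 1.

*Under Assumption 2(c),* record $\lfloor n^4T_{w,-j}\rfloor$ and take $Y^*=Y+h\eta$. Use $h=\pi/s_0$ in the case $p=o(\sqrt n)$, and $h=n^{-4}$ in the bounded density case.

The second choice is admissible. A density bounded by $K$ on $[-K,K]$ has a characteristic function of modulus at most $1-c$ at frequencies bounded away from zero. Moreover, $|\tilde y_i-\tilde y_i'|\ge c$ with probability at least $c$, by (B.2). Together these facts give (B.3) for $|s|>s_0$.

In both cases, $(R,Y^*)$ determines $T_w$ up to a Euclidean error of at most $n^{-4}\sqrt p+h|\eta|=o_p(\Delta_n)$. By Lemma B.3, the Lasso computed from this approximation has sign vector $\hat{\mathsf s}$ wpa 1. ∎
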